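# PERFECTLY MATCHABLE SUBGRAPH PROBLEM ON AN ARBITRARY GRAPH WITH SIGNED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum weight perfectly matchable subgraph problem asks for an induced subgraph that has a perfect matching and the largest total edge weight. An $O(n^3)$ algorithm is known for bipartite graphs with nonnegative weights. We treat arbitrary graphs with $m$ edges and arbitrary real weights. Suppose that $k$ edges are negative, and let $\operatorname{dom}(H)\le 3^k$ be the number of dominating sets of the graph $H$ that they form. Then one maximum cardinality matching computation and $\operatorname{dom}(H)\,m^{1+o(1)}$ further deterministic time suffice. For nonnegative weights we also give a linear programming formulation of linear size and a deterministic $(1-\varepsilon)$-approximation in $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ time. On general graphs the factor $\operatorname{dom}(H)$ cannot be lowered to $\operatorname{dom}(H)^{1-\varepsilon}$, nor $3^k$ to $(3-\varepsilon)^k$, unless satisfiability of branching programs has a randomized algorithm exponentially faster than exhaustive search.

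**Keywords.** Perfectly matchable subgraph, Gallai–Edmonds decomposition, dominating set, approximation scheme, branching program.

**Mathematics Subject Classification.** 05C70, 05C85, 68Q25, 90C27.

## 1. INTRODUCTION

Sharifov [19] studied the problem of finding a heaviest induced subgraph with a perfect matching. He solved it in $O(n^3)$ time when the graph is bipartite and the edge weights are nonnegative. We know of no later improvement of this result. In this paper the graph is arbitrary, negative weights are allowed, and the running time is reduced.

We first fix notation. A graph $G=(V,E)$ is simple and has $n$ nodes and $m$ edges. Isolated nodes of the input are discarded, so $n\le 2m$. For $S,T\subseteq V$, let $[S,T]$ be the set of edges between $S$ and $T$, let $\gamma(S)=[S,S]$, and let $\delta(v)$ be the set of edges at $v$. The sum of the entries of a vector $y$ over a set $L$ is written $y(L)$. The nodes covered by a matching $M$ form the set $V(M)$, and such sets, including the empty set, are called *matchable*. A node set is *dominating* if every node outside it has a neighbour in it. The number of dominating sets of a graph $H$ is $\operatorname{dom}(H)$, which equals 1 if $H$ has no nodes. Arithmetic operations on weights take unit time.

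Matchable sets have mostly been studied with weights on the nodes. Balas and Pulleyblank [3, 4] described their convex hull. Spencer and Mayr [20] found a maximum node weight matching in $O(m\sqrt n\log n)$ time, passing from a general graph to a bipartite one through the Gallai–Edmonds decomposition. Approximation algorithms for node weights are discussed in [2], and Duan and Pettie [9] gave a linear time approximation scheme for weighted matching. Minimum cost flows can now be found in almost linear time [6, 8]. For maximum cardinality matching in general graphs, the $O(m\sqrt n)$ bound [10, 17] has recently been improved by randomized algorithms, to $n^{2+o(1)}$ in [14] and to $m^{1+o(1)}$ in [18].

Given $c\in\mathbb R^E$, the *maximum weight perfectly matchable subgraph problem* (PMSP) is to find a set attaining
$$\mathrm{opt}=\max\{c(\gamma(S)) : S\text{ is matchable}\}.$$
Every induced edge is counted, so the objective is quadratic in the incidence vector of $S$. The *negative graph* $H$ consists of the $k$ edges of negative weight and their ends.

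Our main result, Theorem 3.3, solves the PMSP with one maximum cardinality matching computation and $\operatorname{dom}(H)\,m^{1+o(1)}$ further deterministic time, where $\operatorname{dom}(H)\le 3^k$. In the setting of [19], this replaces $O(n^3)$ by a deterministic $m^{1+o(1)}$. With the preprint [18], the same bound holds in expectation on every graph with $o(\log m)$ negative edges. The problem remains polynomial with $O(\log m)$ negative edges.

Section 2 linearizes the objective for nonnegative weights and gives a linear programming formulation. Weighted degrees already serve this purpose in [19] for bipartite graphs. Section 3 gives the exact algorithm. For nonnegative weights it combines the linearization with the reduction of [20] and known flow and matching algorithms; negative edges need an additional argument. Section 4 gives a linear time approximation scheme for nonnegative weights. This does not follow by applying [9] to the linearized problem, because the linearization does not preserve approximation ratios. Section 5 shows that, for every $H$, satisfiability of branching programs with $\lfloor\log_2\operatorname{dom}(H)\rfloor$ variables has a randomized reduction to the PMSP with negative graph $H$.

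## 2. BASES AND A LINEAR PROGRAMMING FORMULATION

In this section $c\ge0$. Put $w_v=c(\delta(v))$ for $v\in V$. Counting the contribution of each edge gives, for every $S\subseteq V$,
$$c(\gamma(S))=w(S)-c(E)+c(\gamma(V\setminus S)).\tag{1}$$
We call $S$ a *base* if $S=V(M)$ for a maximum cardinality matching $M$.

**Proposition 2.1.** *Every $S\subseteq V$ satisfies $c(\gamma(S))\ge w(S)-c(E)$. Every base $S$ satisfies*
$$c(\gamma(S))=w(S)-c(E)=c(E)-w(V\setminus S).$$
*A base of maximum $w$-weight is optimal for the PMSP.*

*Proof.* The inequality follows from (1). No edge joins two nodes missed by a maximum matching, so the last term of (1) vanishes for a base. The second equality follows from $w(V)=2c(E)$. Augmenting a matching never uncovers a node, so every matchable set lies in a base. As $c\ge0$, some base is therefore optimal. □

Let $D$ be the set of nodes missed by at least one maximum matching. Let $A$ be the set of nodes outside $D$ that have a neighbour in $D$, and let $C=V\setminus(A\cup D)$. Let $\mathcal K$ be the family of components of the subgraph induced by $D$. The Gallai–Edmonds theorem [15, Thm. 3.2.1] states the following.

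- For each $K\in\mathcal K$ and $v\in K$, the set $K\setminus\{v\}$ is matchable.
- Every maximum matching consists of a perfect matching on $C$, a matching inside each $K\in\mathcal K$ that misses exactly one node of $K$, and edges that match all nodes of $A$ into distinct members of $\mathcal K$.

Let $B$ be the bipartite graph on $A\cup\mathcal K$ in which $a$ is adjacent to $K$ when $a$ has a neighbour in $K$. Call $\mathcal J\subseteq\mathcal K$ *admissible* if $A\cup\mathcal J$ has a perfect matching in $B$. The admissible sets are the maximal independent sets of the transversal matroid that $B$ defines on $\mathcal K$.

**Lemma 2.2.** *A set $S$ is a base if and only if, for some admissible $\mathcal J$, the set $V\setminus S$ consists of exactly one node from each $K\in\mathcal K\setminus\mathcal J$. Hence, with $p_K=\min_{v\in K}w_v$,*
$$\mathrm{opt}=c(E)-p(\mathcal K)+\max\{p(\mathcal J):\mathcal J\text{ is admissible}\}.\tag{2}$$

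*Proof.* Necessity is the second statement of the Gallai–Edmonds theorem. For sufficiency, realize a perfect matching of $A\cup\mathcal J$ by edges of $G$. For $K\in\mathcal J$, let $v_K$ be the node of $K$ covered by these edges. For $K\notin\mathcal J$, let $v_K$ be the node of $K$ outside $S$. Add perfect matchings on $C$ and on all the sets $K\setminus\{v_K\}$. The resulting matching covers exactly $S$. It misses $|\mathcal K|-|A|$ nodes, so it is maximum. Formula (2) now follows from Proposition 2.1. □

Consider the following system, with a variable $y_{aK}$ for each edge of $B$, a variable $s_v$ for each node of $G$, and a variable $z_e$ for each edge of $G$:
$$\sum_K y_{aK}=1\quad(a\in A),\qquad \sum_a y_{aK}+s(K)=1\quad(K\in\mathcal K),\tag{3}$$
$$y\ge0,\qquad s\ge0,\qquad s_v=0\quad(v\notin D),\tag{4}$$
$$0\le z_e\le 1-s_u-s_v\quad(e=(u,v)\in E).\tag{5}$$
It has $O(m)$ variables, constraints and nonzero coefficients, and it does not depend on $c$.

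**Theorem 2.3.** *For every graph $G$, the system (3)–(5) defines an integral polytope. For $c\ge0$, the maximum of $\sum_e c_ez_e$ over this polytope is $\mathrm{opt}$.*

*Proof.* The matrix of (3) is the incidence matrix of $B$ with unit columns appended, so it is totally unimodular. By Lemma 2.2, the vectors $s$ in integral solutions of (3)–(4) are exactly the incidence vectors of complements of bases. Such a complement contains no edge. Hence $1-s_u-s_v$ is 1 if $(u,v)$ is induced by the base, and 0 otherwise.

Let $(y,s,z)$ be feasible, and write $(y,s)$ as a convex combination of integral solutions $(y^i,s^i)$ of (3)–(4). For $e=(u,v)$, choose $\theta_e\in[0,1]$ with $z_e=\theta_e(1-s_u-s_v)$, and put $z^i_e=\theta_e(1-s^i_u-s^i_v)$. Then $(y,s,z)$ is the same convex combination of the points $(y^i,s^i,z^i)$. Each $z^i$ lies in a box with $0/1$ bounds, so each of these points is a convex combination of integral feasible points.

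Finally, the vectors $z$ in integral feasible points are the incidence vectors of subsets of $\gamma(S)$ for bases $S$. Proposition 2.1 gives the last assertion. □

**Remark 2.4.** The system (11)–(17) of [19], as printed, is not an exact formulation even for trees. Join the centres of two stars with two leaves each, and take unit weights. Then $\mathrm{opt}=3$. In the notation of [19], put $x=1$ on all nodes, $(z,y)=(1,0)$ on the four pendant edges, and $(z,y)=(0,1)$ on the central edge. This point is feasible and has value 4. The combinatorial algorithm of [19] does not rely on that system.

## 3. AN ALGORITHM FOR THE PMSP

We use three known results.

- **(A)** Given a matching, one search of Edmonds' algorithm takes linear time [11]. It finds an augmenting path or, if there is none, identifies the set $D$ [15, Sect. 9.1].
- **(B)** In a network with $m$ arcs and polynomially bounded integer data, an integral minimum cost flow can be found deterministically in $m^{1+o(1)}$ time [6].
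- **(C)** Suppose that the nodes on one side of a bipartite graph arrive one at a time with their edges. A maximum matching can be maintained by augmenting paths, deterministically, in total time $O(m\sqrt n)$ [5].

The first procedure takes a graph with weights $c\ge0$ and a maximum matching $M$.

**Procedure Base.**

1. Compute $D$, $A$, $\mathcal K$, $B$ and the numbers $p_K$.
2. Number the members of $\mathcal K$ as $K_1,K_2,\dots$ in nonincreasing order of $p_K$.
3. Find the admissible set $\mathcal J$ with the smallest sum of indices.
4. Delete from $V$ one node of minimum $w$-weight in each $K\notin\mathcal J$. Return the remaining set and a perfect matching on it.

**Lemma 3.1.** *Procedure Base returns an optimal set. It runs deterministically in $m^{1+o(1)}$ time using (B), or in $O(m\sqrt n)$ time using (C).*

*Proof.* The matroid greedy algorithm, applied in the order $K_1,K_2,\dots$, gives the unique admissible set with the smallest sum of indices. It also maximizes $p(\mathcal J)$. Thus the output is optimal by Lemma 2.2.

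Steps 1 and 2 take $O(m+n\log n)$ time by (A). For Step 3, give each node of $A$ a unit supply, and direct the edges of $B$ towards $\mathcal K$ with capacity 1 and cost 0. Join $K_i$ to a sink by an arc of capacity 1 and cost $i$, and apply (B). Only the indices enter the flow problem, so the size of the weights is irrelevant. Alternatively, let $K_1,K_2,\dots$ arrive in this order in (C). A component is matched on arrival exactly when the greedy algorithm accepts it, and it then stays matched.

For Step 4, use the matching constructed in Lemma 2.2. On $C$ it can be taken from $M$. Restricting $M$ to $K\setminus\{v_K\}$ leaves at most two nodes uncovered, so one search (A) in that subgraph completes it. These searches take $O(m)$ time in total. □

Now let $c$ be arbitrary. Let $Z$ be the node set of $H$, and let $\gamma_H(Y)$ be the set of edges of $H$ induced by $Y\subseteq Z$. Put $c_e^+=\max(c_e,0)$. For a dominating set $Y$ of $H$, let $G_Y$ be obtained from $G$ by deleting the nodes of $Z\setminus Y$. Let $S_Y$ be any optimal set for $G_Y$ with the weights $c^+$.

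**Lemma 3.2.** *At least one of the sets $S_Y$ is optimal for $G$ with the weights $c$.*

*Proof.* Let $S$ be optimal and start with $Y=S\cap Z$. As long as some node of $Z\setminus Y$ has no $H$-neighbour in $Y$, add one such node to $Y$. No addition creates an induced edge of $H$. We therefore end with a dominating set $Y\supseteq S\cap Z$ such that $\gamma_H(Y)=\gamma_H(S\cap Z)$.

The set $S$ is matchable in $G_Y$, so $c^+(\gamma(S_Y))\ge c^+(\gamma(S))$. Every negative edge induced by $S_Y$ lies in $\gamma_H(Y)$, and so it is also induced by $S$. Hence $c(\gamma(S_Y))\ge c(\gamma(S))$. □

**Theorem 3.3.** *Let $G$ be any graph with real edge weights, and let its negative graph $H$ have $k$ edges. Then $\operatorname{dom}(H)\le3^k$. Given one maximum cardinality matching of $G$, an optimal set for the PMSP and a perfect matching on it can be found deterministically in $\operatorname{dom}(H)\,m^{1+o(1)}$ time. If no matching is given, they can be found*

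- *(a) deterministically in $O(\operatorname{dom}(H)\,m\sqrt n)$ time;*
- *(b) deterministically in $\operatorname{dom}(H)\,m^{1+o(1)}$ time, if $G$ is bipartite;*
- *(c) in expected time $\operatorname{dom}(H)\,m^{1+o(1)}$ for every $G$, using the algorithm of [18].*

*Proof.* A component of $H$ with $j\ge1$ edges has at most $j+1$ nodes, and hence at most $2^{j+1}-1\le3^j$ dominating sets. Multiplying over the components gives $\operatorname{dom}(H)\le3^k$.

Order the nodes of $Z$. Supersets of dominating sets are dominating, so the dominating sets form a tree with root $Z$, in which the parent of $Y\ne Z$ is obtained by adding the last node of $Z\setminus Y$. The children of $Y$ are the sets $Y\setminus\{v\}$ such that

- $v\in Y$ comes after all nodes of $Z\setminus Y$,
- $v$ has an $H$-neighbour in $Y$, and
- no node of $Z\setminus Y$ has $v$ as its only $H$-neighbour in $Y$.

All such nodes $v$ can be identified in $O(k+1)$ time.

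Traverse this tree depth first, keeping a maximum matching of $G_Y$ for each $Y$ on the current branch. At the root it is the given matching. On passing to $Y\setminus\{v\}$, remove the matching edge at $v$, if there is one. The remaining matching is at most one edge short of maximum, so one search (A) restores it. At each $Y$, apply Procedure Base to $G_Y$ with the weights $c^+$, and evaluate $c(\gamma(S_Y))$. Return the best set found. Lemmas 3.1 and 3.2 give correctness and the time bound.

For (a), find the first matching in $O(m\sqrt n)$ time [10, 17] and use (C) in Procedure Base. For (b), find it by (B). The algorithm of [18] runs in $m^{1+o(1)}$ time and returns a maximum matching with probability at least $2/3$. Its output can be checked by (A). Repeating it until the check succeeds proves (c). □

For example, let $v_1,v_2,v_3$ form a triangle, and join a node $a$ to $v_1$ and to two leaves $u_1,u_2$. Give the edges $au_1$, $au_2$, $av_1$, $v_1v_2$, $v_1v_3$, $v_2v_3$ the weights $1,2,1,4,3,-2$. For $Y=\{v_2,v_3\}$ we have $A=\{a\}$. The members of $\mathcal K$ are $\{u_1\}$, $\{u_2\}$ and the triangle, with $p$-values $1,2,3$. Procedure Base returns $\{a,v_1,v_2,v_3\}$, whose true weight is 6. The sets $Y=\{v_3\}$ and $Y=\{v_2\}$ give the weights 6 and 7. Thus $\{u_2,a,v_1,v_2\}$ is optimal.

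## 4. A LINEAR TIME APPROXIMATION ALGORITHM

In this section $c\ge0$ again. Proposition 2.1 subtracts $c(E)$, which can be much larger than $\mathrm{opt}$. For instance, take a star with one edge of weight $r$ and $r^2$ edges of weight 1. A light edge covers a $1-O(1/r)$ fraction of the maximum coverable $w$-weight, but it has PMSP value only $\mathrm{opt}/r$. We will isolate the nodes responsible for this cancellation and cover them separately.

We use two more known results.

- **(D)** A phase of the Hopcroft–Karp algorithm on a bipartite graph takes $O(m)$ time. After $i$ phases, every augmenting path has at least $2i+1$ edges [12].
- **(E)** For $0<\eta\le1/2$, a matching of at least $1-\eta$ times the maximum weight can be found deterministically in any graph in $O(m\eta^{-1}\log\eta^{-1})$ time [9].

Fix an inclusionwise maximal matching $M_0$, and put $X=V(M_0)$ and $I=V\setminus X$. No edge has both ends in $I$.

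**Lemma 4.1.** *If $J\subseteq I$ can be matched into $X$, then $c(\gamma(X\cup J))\le4\,\mathrm{opt}$.*

*Proof.* Fix a matching of $J$ into $X$. For $e\in M_0$, let $Q_e$ consist of the ends of $e$ and their mates in $J$. These sets partition $X\cup J$. Build a random matchable set by making an independent choice in each $Q_e$.

If $|Q_e|$ is 2 or 4, then $Q_e$ is matchable, and we take all of it. Otherwise $Q_e$ induces a path with two edges or a triangle, and we take the ends of a uniformly random edge of that subgraph.

Every node of $X\cup J$ is taken with probability at least $1/2$. An edge inside one $Q_e$ is induced with probability at least $1/3$. An edge between two of the sets is induced with probability at least $1/4$. The expected induced weight is therefore at least $c(\gamma(X\cup J))/4$. □

Let $0<\varepsilon\le1/2$, $q=\lceil16/\varepsilon\rceil$ and $\eta=\varepsilon/24$.

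**Procedure Approximation.**

1. Run $q+1$ Hopcroft–Karp phases on the bipartite graph with edge set $[X,I]$, obtaining a matching $M_1$. Let $I_0$ be the set of nodes of $I$ missed by $M_1$.
2. For $i=1,\dots,q+1$, let $X_i$ be the set of neighbours of $I_{i-1}$ outside $X_1\cup\dots\cup X_{i-1}$. Let $I_i$ be the set of their $M_1$-mates.
3. Put $w'_v=0$ for $v\in X_1$, and $w'_v=w_v$ otherwise. Apply (E) to $G$ with the edge weights $w'_u+w'_v$, obtaining a matching $M_2$.
4. Choose $t\in\{1,\dots,q\}$ minimizing $w(X_{t+1})$. Modify $M_2$ as in Lemma 4.2 below, and return the set of covered nodes.

A node of $X_i$ is the end of an $M_1$-alternating path with $2i-1\le2q+1$ edges that starts in $I_0$. By (D) it is covered by $M_1$, so Step 2 is well defined. The next lemma uses the switching argument of Mendelsohn and Dulmage [16].

**Lemma 4.2.** *A matching $M_3$ with $V(M_3)\supseteq X_1\cup(V(M_2)\setminus X_{t+1})$ can be found in $O(n)$ time.*

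*Proof.* Let $F=X_1\cup\dots\cup X_t$, and let $P$ be the set of edges of $M_1$ that meet $F$. They match $F$ onto $I_1\cup\dots\cup I_t$. All neighbours in $G$ of the latter set lie in $F\cup X_{t+1}$.

Each node of $F$ missed by $M_2$ is an end of a path component of the symmetric difference of $M_2$ and $P$. Follow the path from this end. By induction, each $P$-edge is traversed from $F$ to $I_1\cup\dots\cup I_t$, and each $M_2$-edge is traversed from that set to $F\cup X_{t+1}$. The path thus ends either at a node of $I$ missed by $M_2$, or at a node of $F\cup X_{t+1}$ missed by $P$. In the second case the last node lies in $X_{t+1}$.

Switch $M_2$ along all these components. The new matching covers $F$, and only nodes of $X_{t+1}$ become uncovered. □

**Theorem 4.3.** *For any graph with nonnegative edge weights and any $0<\varepsilon\le1/2$, Procedure Approximation deterministically finds a matchable set $S$ with $c(\gamma(S))\ge(1-\varepsilon)\,\mathrm{opt}$ in $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ time.*

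*Proof.* The time bound follows from (D), (E) and Lemma 4.2.

A node of $X\setminus X_1$ has no neighbour in $I_0$. Lemma 4.1 with $J=I\setminus I_0$ therefore gives
$$w(X\setminus X_1)\le2c(\gamma(V\setminus I_0))\le8\,\mathrm{opt}.\tag{6}$$
The sets $X_2,\dots,X_{q+1}$ are disjoint subsets of $X\setminus X_1$. Hence $w(X_{t+1})\le8\,\mathrm{opt}/q$.

Let $S^*$ be an optimal base. Its perfect matching matches $S^*\cap I$ into $X$, and all edges at $S^*\cap I$ end in $X$. Thus $w(S^*\cap I)\le4\,\mathrm{opt}$ by Lemma 4.1. Together with (6), this gives $w'(S^*)\le12\,\mathrm{opt}$. By (E),
$$w'(V(M_2))\ge(1-\eta)\,w'(S^*)\ge w'(S^*)-12\eta\,\mathrm{opt}.$$
For $S=V(M_3)$, Proposition 2.1 and Lemma 4.2 now yield
$$
\begin{aligned}
c(\gamma(S))&\ge w(S)-c(E)\\
&\ge w(X_1)+w'(V(M_2))-w(X_{t+1})-c(E)\\
&\ge w(S^*)-c(E)-(12\eta+8/q)\,\mathrm{opt}\\
&\ge(1-\varepsilon)\,\mathrm{opt}.
\end{aligned}
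$$
The third inequality uses $w(X_1)+w'(S^*)\ge w(S^*)$. The last uses $w(S^*)-c(E)=\mathrm{opt}$. □

## 5. THE DEPENDENCE ON THE NEGATIVE GRAPH

The algorithm of Section 3 examines every dominating set of $H$. We now show that the PMSP can express a search among these sets for one that passes a prescribed test.

A *branching program* is an acyclic digraph with a start node and two terminal nodes, *accept* and *reject*. Each nonterminal node is labelled by a Boolean variable and has two outgoing arcs, labelled 0 and 1. An assignment makes one arc at each nonterminal node *active*. It is accepted if the active arcs lead from the start node to *accept*. We assume that the start node is not terminal. The *size* $\sigma\ge2$ is the number of nodes other than *reject*. Every formula over $\wedge,\vee,\neg$ has an equivalent branching program of linear size.

The use of branching program satisfiability as a source of hardness follows [1], and the simulation of reachability by bipartite matching goes back to [7]. We do not use the exponential time hypothesis or its strong form, which have recently been reported to be false (see [13]).

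**Theorem 5.1.** *Let $H$ be a nonempty graph with node set $Z$ and no isolated nodes. Let $\Pi$ be a branching program with variables $x_v$, $v\in Z$. In polynomial time one can construct an integer $\tau$ and an instance of the PMSP, with polynomially bounded integer weights and negative graph $H$, such that $\mathrm{opt}\ge\tau$ if and only if $\Pi$ accepts the incidence vector of a dominating set of $H$.*

*Proof.* Let $h=|Z|$, and let $\sigma$ be the size of $\Pi$. For $Y\subseteq Z$, let $x$ be its incidence vector and let $d_v$ be the number of $H$-neighbours of $v$ in $Y$. Let $N[Y]$ consist of $Y$ and all its $H$-neighbours.

We first define a bipartite graph $\Gamma$, whose two kinds of nodes are called *slots* and *items*. Each item has a value that depends on $Y$. An item is *private* to a slot if that slot is its only neighbour. The graph has two parts.

1. For each $v\in Z$ there is a slot. It has one private item of value $\sigma(d_v-h(1-x_v))$. For each $H$-neighbour $u$ of $v$, it also has a private item of value $\sigma x_u$.
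2. Each node of $\Pi$ other than *reject* is a slot, with a private item of value $|Y|$. The start slot has a further private item, the *start item*, of value $|Y|+1$. Each arc of $\Pi$ is an item, adjacent to those of its two ends that are slots. If its tail is labelled $x_v$, its value is $|Y|+x_v$ when the arc has label 1, and $|Y|+1-x_v$ when it has label 0.

Every value is an affine function of $x$ with integer coefficients, and the coefficient of every variable is nonnegative. Let $g(Y)$ be the largest total value of a set of items that can be matched onto all $h+\sigma$ slots.

In the first part, the slot of $v$ contributes $\sigma d_v$ if $v\in Y$, and $\sigma\min(d_v,1)$ otherwise. This part therefore contributes
$$\sigma\bigl(2|\gamma_H(Y)|+|N[Y]\setminus Y|\bigr).$$

In the second part, exactly $\sigma$ items have value $|Y|+1$, namely the start item and the active arcs. All others have value $|Y|$. So this part contributes $\sigma|Y|+\pi(Y)$, where $\pi(Y)\le\sigma$ is an integer. Equality holds exactly when those $\sigma$ items can be matched onto the slots, and we claim that this happens exactly when $\Pi$ accepts $x$.

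If $\Pi$ accepts, match the start item to the start slot, each arc of the computation path to its head, and every other active arc to its tail. If $\Pi$ rejects along a path with $j$ arcs, then these arcs and the start item are $j+1$ items with only $j$ neighbouring slots. This proves the claim. Consequently
$$\Psi(Y):=g(Y)-2\sigma|\gamma_H(Y)|=\sigma|N[Y]|+\pi(Y)\le\sigma(h+1),\tag{7}$$
with equality if and only if $Y$ is dominating and $\Pi$ accepts $x$.

Now add $\sigma h$ to the value of every item. The new value of an item $\ell$ has the form
$$f_\ell(Y)=\alpha_\ell+\sum_{v\in Y}\beta_{\ell v},\qquad \alpha_\ell\ge0,\quad\beta_{\ell v}\ge0,$$
and is at most $2\sigma h$. The best total value becomes $g(Y)+\lambda$, where $\lambda=\sigma h(h+\sigma)$. Put $\kappa=2\sigma h^2+1$, and construct $G$ as follows.

- Take $H$, with weight $-2\sigma\kappa$ on each edge. Attach to each node of $Z$ a pendant edge of weight 0.
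- Add $\kappa$ disjoint copies of $\Gamma$. In each copy, give one edge at each item $\ell$ the weight $\alpha_\ell$, and give all other edges the weight 0.
- Join every copy of an item $\ell$ to every $v\in Z$ by an edge of weight $\beta_{\ell v}$.

The negative graph is $H$. Put $\tau=\kappa(\sigma(h+1)+\lambda)$.

Given $Y$, take $Y$, the pendant neighbours of its nodes, all slots, and a best set of items in each copy of $\Gamma$. This set is matchable and has weight $\kappa(\Psi(Y)+\lambda)$. By (7), an accepted dominating set gives $\mathrm{opt}\ge\tau$.

Conversely, let $S$ be matchable, fix a perfect matching on it, and put $Y=S\cap Z$. Each edge of positive weight has exactly one item as an end. The positive edges induced by $S$ thus weigh at most the sum of $f_\ell(Y)$ over the items in $S$. At most $h$ of these items are matched into $Z$, and their values total at most $2\sigma h^2<\kappa$.

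In each copy of $\Gamma$, the remaining items of $S$ are matched to slots. Private items complete them to a set matched onto all slots. Since all $f_\ell$ are nonnegative, these remaining items have total value at most $g(Y)+\lambda$ in each copy. Hence
$$c(\gamma(S))<\kappa(\Psi(Y)+\lambda+1).$$
If $c(\gamma(S))\ge\tau$, then $\Psi(Y)\ge\sigma(h+1)$, because $\Psi(Y)$ is an integer. By (7), $Y$ is an accepted dominating set. □

To pass from dominating sets to arbitrary assignments we use affine hashing, as in Valiant and Vazirani [21].

**Lemma 5.2.** *Let $H$ be as in Theorem 5.1, and let $\Pi_0$ be a branching program with $b\le\log_2\operatorname{dom}(H)$ variables. In randomized polynomial time one can construct a branching program $\Pi$ with variables indexed by $Z$ such that the following holds. If $\Pi_0$ is unsatisfiable, then so is $\Pi$. If $\Pi_0$ is satisfiable, then with probability at least $1/2$ the program $\Pi$ accepts the incidence vector of a dominating set of $H$.*

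*Proof.* Choose a uniformly random affine map $\varphi:\mathbb F_2^Z\to\mathbb F_2^b$. Each coordinate of $\varphi$ is a parity or its negation, so it is computed by a branching program of size $O(|Z|)$. Substituting these programs for the nonterminal nodes of $\Pi_0$ gives a program $\Pi$ that computes $\Pi_0(\varphi(x))$. The first assertion follows.

Suppose that $\Pi_0$ accepts $\xi$. Let $T$ be the number of dominating sets whose incidence vector is mapped to $\xi$. Then $T$ is a sum of pairwise independent indicator variables, and its mean is $\mu=\operatorname{dom}(H)2^{-b}\ge1$. By the Cauchy–Schwarz inequality,
$$\Pr(T>0)\ge\frac{\mu^2}{\mathbb E\,T^2}\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12.\qquad\square$$

**Corollary 5.3.** *Let $H_1,H_2,\dots$ be graphs without isolated nodes such that $H_b$ can be constructed in time polynomial in $b$ and $2^b\le\operatorname{dom}(H_b)\le2^{b+o(b)}$. Let $0<\varepsilon<1$. Suppose that the PMSP can be solved in $\operatorname{dom}(H)^{1-\varepsilon}m^{O(1)}$ time on instances with polynomially bounded integer weights whose negative graph $H$ belongs to this sequence. Then satisfiability of branching programs of size $\sigma$ with $b$ variables can be decided by a randomized algorithm in time*
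$$2^{(1-\varepsilon+o(1))b}\,\sigma^{O(1)}.$$
*In particular, an algorithm for the PMSP with running time $(3-\varepsilon)^km^{O(1)}$ would give such a bound with some $\varepsilon'>0$ in place of $\varepsilon$.*

*Proof.* Apply Lemma 5.2 and Theorem 5.1 with $H=H_b$, and solve the resulting instance, whose size is polynomial in $b$ and $\sigma$. The error is one-sided and is reduced by repetition. For the last assertion, let $H_b$ be a matching with $k=\lceil b/\log_23\rceil$ edges. Then $\operatorname{dom}(H_b)=3^k<3\cdot2^b$. □

The corollary also applies to stars, for which $\operatorname{dom}(H)=2^k+1$, and to complete graphs on $h$ nodes, for which $\operatorname{dom}(H)=2^h-1$. The reduction is unconditional. It gives a lower bound only under the assumption that branching program satisfiability admits no such speedup, and we know of none. The graphs $G$ that it constructs are not bipartite, so we do not claim that the factor $\operatorname{dom}(H)$ is best possible for bipartite inputs.

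Finally, the matching computation in Theorem 3.3 cannot be avoided. If all weights are 1, a matchable set that is not a base lies properly inside a base, and that base induces strictly more edges. Every optimal set is then a base, and a perfect matching on it is a maximum matching of $G$. Thus, for nonnegative weights, finding an optimal set together with its perfect matching has the same complexity as maximum cardinality matching, up to an additive term $m^{1+o(1)}$.
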